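# When the Second-Order Relaxation of a First-Order Stochastic Dominance Constraint Is Asymptotically Exact

Claude

*Autonomous unpublished manuscript*

## Abstract

A first-order stochastic dominance constraint is nonconvex, and its second-order relaxation has been observed to be nearly exact on sampled problems. We prove results of this kind that hold for any number of decision variables. In our model, the outcome in each of $N$ equally likely scenarios is an arbitrary concave function of the decision plus an exposure to a sampled risk factor. The factor is either a log-concave scalar or a normal vector. Suppose that a fixed reference distribution approximates that of a unit exposure, and that the optimal solution of the relaxation has exposure at least one. Then, with high probability and up to logarithmic factors, this solution violates first-order dominance by at most $N^{-1/2}$ plus the approximation error. For normal or bounded factors, the exposure condition and a Slater condition give a vanishing integrality gap for Luedtke's integer formulation. In particular, the relative gap of the portfolio problem with normal returns tends to zero for any number of assets, provided the benchmark is mean-variance inefficient by a fixed margin and is no more volatile than the portfolio of highest sample mean. Log-concavity is necessary: for every other continuous factor distribution with finite mean, some linear programs of this form keep a constant gap.

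**Keywords:** Stochastic Dominance Constraints, Integrality Gap, Probabilistic Analysis, Log-Concavity, Portfolio Optimization

## 1 Introduction

A first-order stochastic dominance constraint asks for an outcome that anyone who prefers more to less would accept in place of a reference outcome. It contains a Value-at-Risk constraint as a special case, so the resulting problems are NP-hard [2]. Noyan, Rudolf and Ruszczyński [17] proposed relaxing it to the convex second-order constraint. Luedtke [15] gave a compact integer formulation whose continuous relaxation is exactly this constraint. In the portfolio experiments of [15, 18] the relaxation is usually close to exact. This paper gives conditions under which it must be.

Let $X\subset\mathbb R^n$ be compact and convex. A decision $x\in X$ has outcomes $g_i(x)$ in equally likely scenarios $i\in\mathcal N=\{1,\dots,N\}$, where $N\ge2$. We write $g(x)$ for the resulting random variable and $F_x$ for its distribution function. Let the reference variable $Y$ have distribution function $H$. Then $g(x)\succeq_{(1)}Y$ means that $F_x\le H$, and $g(x)\succeq_{(2)}Y$ means that $\int_{-\infty}^\eta(F_x-H)\le0$ for every $\eta$. We compare the problems

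$$f_1^*=\max\{f(x):x\in X,\ g(x)\succeq_{(1)}Y\}\tag{FSD}$$

and

$$f_2^*=\max\{f(x):x\in X,\ g(x)\succeq_{(2)}Y\}.\tag{SSD}$$

The *violation* of first-order dominance at $x$ is $V(x)=\sup_\eta\,(F_x(\eta)-H(\eta))$.

We study outcomes of the form

$$g_i(x)=\theta(x)^\top\xi^i+h_i(x),\qquad i\in\mathcal N,\tag{1}$$

where $\theta$ is affine and each $h_i$ is continuous and concave. These functions and the set $X$ are otherwise arbitrary, but they are fixed before the independent factors $\xi^1,\dots,\xi^N$ are drawn. There are two models.

- **Model L.** The $\xi^i$ are scalars with a common log-concave density $p$, normalized to have mean zero and variance one. We set $\beta(x)=\theta(x)$.
- **Model N.** The $\xi^i$ are standard normal vectors of any dimension. We set $\beta(x)=\|\theta(x)\|_2$ and let $p$ be the standard normal density.

Let $Z$ have density $p$ and distribution function $G$. For fixed $x$, the first term of (1) is distributed as $\beta(x)Z$, and we call $\beta(x)$ the *exposure*. For example, holding an index together with positions whose returns are independent of it gives $\beta\equiv1$.

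The objective $f$ is concave in $x$. It may depend on the sample through $S=\sum_i\xi^i$ only, and it is jointly continuous in $(x,S)$. This covers maximizing the mean outcome. The *best point* of a nonempty compact subset of $X$ is the lexicographic maximizer of $(f(x),x_1,\dots,x_n)$. We denote the best feasible point of SSD by $\hat x$. If $X$ is a polytope and $f$ and the $h_i$ are affine, it is found by linear programming.

Our results are as follows. None of the bounds depends on $n$.

1. If $Y$ is fixed in advance and takes $D$ values in the interior of the support of $Z$, the smallest being $y_1$, then with probability at least $1-1/N$ either SSD is infeasible or
$$V(\hat x)\le\Big(2+\log\frac1{G(y_1)}\Big)\Big(\|H-G\|_\infty+(1-\beta(\hat x))^++C\sqrt{\frac{\log (ND)}N}\Big).$$
Here $C$ is an absolute constant (Theorem 9).

2. Let the reference be a sample of size $N$ from $G$, possibly on the same scenarios, and let $\beta\ge1$ on $X$. With high probability, the bound $f_2^*$ is then reached by a point with violation $O(N^{-1/2}\log^{3/2}N)$ (Corollary 10). If $Z$ is normal or bounded and a Slater condition holds, a slightly tightened relaxation gives an exactly feasible, nearly optimal solution of FSD (Theorem 13).

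3. For the portfolio problem tested in [15], with normal returns, the relative integrality gap tends to zero. This requires that the benchmark be mean-variance inefficient by a fixed margin and no more volatile than the unconstrained optimum (Theorem 14).

4. Among continuous scalar factor distributions with finite mean, the conclusion of Corollary 10 holds only for the log-concave ones (Theorem 15).

Dentcheva and Ruszczyński [7] showed that, for equally likely scenarios and a reference defined on them, the second-order constraint is the convexification of the first-order one. This does not bound the gap once outcomes are tied to decisions in $X$. Uniform laws of large numbers, which underlie sample approximation results such as [12], do not give our results either. They fail when $n$ is comparable to $N$ [1, 3], and the first-order tests in [15] have $n=435$ and $N\le400$. Indeed, (1) allows $h_i(x)=x_i$, so that the optimizer can adjust each outcome separately after seeing the sample. It can even make the outcome constant, which satisfies the second-order constraint and badly violates the first-order one. Our theorems therefore have to use the optimality of $\hat x$.

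Probabilistic bounds on integrality gaps are known for packing problems [8, 10]. We know of none for dominance constraints that is uniform in the dimension.

Section 2 collects the known results that we use. Section 3 proves an inequality for optimal solutions of SSD, which is our main tool. Section 4 bounds the violation, Section 5 bounds the integrality gap, and Section 6 proves the converse. Section 7 discusses what remains open.

## 2 Review of Existing Results

Let $Y$ take the values $y_1<\dots<y_D$, called *levels*, with probabilities $q_1,\dots,q_D$. Put $c_k=\mathbb E[(y_k-Y)^+]$.

**Lemma 1** ([6]; see also [15, Lemma 1]). *We have $g(x)\succeq_{(2)}Y$ if and only if*
$$\sum_{i\in\mathcal N}(y_k-g_i(x))^+\le Nc_k,\qquad k=1,\dots,D.\tag{2}$$

A level is *active* at a feasible $x$ if its constraint in (2) holds with equality. Since $c_1=0$, the lowest level is always active. The left side of (2) minus the right side equals $N\int_{-\infty}^{y_k}(F_x-H)$. Hence
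$$\int_{y_j}^{y_k}(F_x-H)\le0\qquad\text{if $y_j$ is active and $k>j$.}\tag{3}$$
Since $H$ is constant between levels, we also have $V(x)=\max_k\,(F_x(y_k-)-H(y_k-))$.

**Theorem 2** (Luedtke [15, Theorems 5 and 6]). *The system*
$$\pi\ge0,\qquad\sum_k\pi_{ik}=1,\quad\sum_ky_k\pi_{ik}\le g_i(x)\quad(i\in\mathcal N),\qquad\frac1N\sum_i\sum_{j<k}\pi_{ij}\le\sum_{j<k}q_j\quad(k\le D)$$
*has a binary solution if and only if $g(x)\succeq_{(1)}Y$. It has a real solution if and only if $g(x)\succeq_{(2)}Y$.*

This formulation is called cFSD in [15]. Its integrality gap is $f_2^*-f_1^*$.

Write $Q_W(t)=\inf\{\eta:\mathbb P(W\le\eta)\ge t\}$ for the quantile function of a random variable $W$.

**Theorem 3** ([9, 13]; see [19, Theorem 3.B.7]). *A nonconstant random variable $W$ has a log-concave density if and only if $Q_{W+T}-Q_W$ is nondecreasing on $(0,1)$ for every random variable $T$ independent of $W$.*

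We need the forward implication in the form of a linear inequality, so we include a proof of that form.

**Lemma 4.** *Let $a<b$ lie in the interior of the support of $Z$. Put $\lambda=p(b)/(p(a)+p(b))$ and*
$$\chi_{a,b}(w)=\lambda\big(\mathbf 1\{w\le a\}-G(a)\big)-(1-\lambda)\big(\mathbf 1\{w<b\}-G(b)\big).$$
*Then $|\chi_{a,b}|\le1$, and $\mathbb E[\chi_{a,b}(v+\beta Z)]\ge-(1-\beta)^+$ for all $v\in\mathbb R$ and $\beta>0$.*

*Proof.* The first claim is immediate. Suppose $\beta\ge1$ and put $r=(a-v)/\beta-a$. Then $\mathbb P(v+\beta Z\le a)=G(a+r)$ and $\mathbb P(v+\beta Z<b)\le G(b+r)$. Therefore
$$(p(a)+p(b))\,\mathbb E[\chi_{a,b}(v+\beta Z)]\ge\int_0^r\big(p(b)p(a+t)-p(a)p(b+t)\big)\,dt.$$
By log-concavity, the integrand is nonnegative for $t>0$ and nonpositive for $t<0$. So the integral is nonnegative.

Now suppose $\beta<1$, and let $c$ be a mode of $p$. Since $G$ is convex to the left of $c$ and concave to the right, the distribution functions of $Z$ and $c+\beta(Z-c)$ differ by at most $1-\beta$. Replacing a translate of the first variable by the same translate of the second thus changes the expectation of $\chi_{a,b}$ by at most $1-\beta$. The claim follows from the case $\beta=1$. □

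We also use three standard facts.

- A log-concave density of variance one is at most one, and its distribution function is log-concave [14].
- The empirical distribution function $\hat G$ of $N$ independent draws from $G$ satisfies $\mathbb P(\|\hat G-G\|_\infty>t)\le2e^{-2Nt^2}$ [16].
- (Berry–Esseen [20].) Consider a sum of independent centered variables with total variance $\sigma^2>0$ and total third absolute moment $M$. Its distribution function is within $M/\sigma^3$ of the centered normal one with the same variance.

The standard normal density and distribution function are denoted by $\varphi$ and $\Phi$.

## 3 An Inequality for Optimal Solutions of SSD

In this section $Y$ is fixed in advance, and so are two numbers $a<b$. Suppose no level in $(a,b)$ is active at $\hat x$. We will show that the numbers of outcomes below, inside and above this interval obey essentially the same inequalities as for a decision chosen without seeing the sample.

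### 3.1 A deterministic counting inequality

**Lemma 5.** *Let $K,K'\subseteq X$ be compact and convex, and let $x$ be the best point of $K$. If $K$ and $K'$ coincide in a neighborhood of $x$, then $x$ is the best point of $K'$.*

*Proof.* If $x'\in K'$ were better than $x$, then by concavity of $f$ every point of the segment $(x,x']$ would be better than $x$. The points of this segment close to $x$ lie in $K$, a contradiction. □

Let $P,Q\subseteq\mathcal N$, and let $s$ be a vector of the same dimension as $S$. Define $K_s(P,Q)$ as the set of $x\in X$ satisfying
$$\begin{aligned}\sum_{i\in P}(y_k-g_i(x))^+&\le Nc_k&&\text{whenever }y_k\le a,\\ \sum_{i\in Q}(g_i(x)-y_k)^++Ny_k-\theta(x)^\top s-\sum_{i\in\mathcal N}h_i(x)&\le Nc_k&&\text{whenever }y_k\ge b.\end{aligned}\tag{4}$$
This set is compact. It is convex because $(g_i-y_k)^+-h_i=\max\{\theta^\top\xi^i-y_k,\,-h_i\}$ is convex. For $s=S$ and $P=Q=\mathcal N$, the constraints (4) are exactly those of (2) with levels outside $(a,b)$.

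If $K_s(P,Q)$ is nonempty, let $x_s(P,Q)$ be its best point, with $s$ also replacing $S$ in the objective. This point is a measurable function of $s$ and $(\xi^i)_{i\in P\cup Q}$ alone.

Call a pair $(L,U)$ of disjoint subsets of $\mathcal N$ *admissible for $s$* if $x=x_s(L,U)$ exists, $g_i(x)\le a$ for all $i\in L$, and $g_i(x)\ge b$ for all $i\in U$. Given $\alpha_-,\alpha_+\in[0,1]$, put
$$\omega(w)=1-\alpha_-\mathbf 1\{w\le a\}-\alpha_+\mathbf 1\{w\ge b\}.$$
For an admissible pair define
$$W_s(L,U)=\prod_{i\notin L\cup U}\omega\big(g_i(x_s(L,U))\big),$$
and set $W_s(L,U)=0$ for all other pairs.

**Lemma 6.** *For every sample and every $s$,*
$$\sum_{(L,U)}\alpha_-^{|L|}\alpha_+^{|U|}\,W_s(L,U)\le1.$$

*Proof.* Say that an admissible pair $(L,U)$, with $x=x_s(L,U)$, *fits* $(P,Q)$ if $L\subseteq P$, $U\subseteq Q$, $g_i(x)>a$ for all $i\in P\setminus L$, and $g_i(x)<b$ for all $i\in Q\setminus U$.

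In that case the terms of (4) indexed by $P\setminus L$ and $Q\setminus U$ vanish near $x$, and Lemma 5 gives $x=x_s(P,Q)$. Moreover $L=\{i\in P:g_i(x)\le a\}$ and $U=\{i\in Q:g_i(x)\ge b\}$. So at most one pair fits a given $(P,Q)$.

Now place each index in $P$ with probability $\alpha_-$ and in $Q$ with probability $\alpha_+$, all independently. An admissible pair $(L,U)$ fits with probability $\alpha_-^{|L|}\alpha_+^{|U|}W_s(L,U)$. These events are disjoint, so their probabilities sum to at most one. □

Counting the subsets that determine an optimum is an idea from the random sampling arguments of Clarkson and Shor [5] and Gärtner and Welzl [11]. It also underlies the compression theory of Campi and Garatti [4]. Here we sample the terms within each constraint, separately on the two sides of the interval.

### 3.2 Dependence on the sample mean

To apply Lemma 6 to $\hat x$ we must take $s=S$, which depends on every scenario. In Model N we will condition on $S$. The next lemma shows that this costs only a polynomial factor.

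**Lemma 7.** *Let $1\le m\le N$ and $0\le\alpha\le2$. Let $z_1,\dots,z_m$ be independent standard normal variables with average $\bar z$, and put $u_i=z_i-\bar z$. Suppose that measurable functions $\omega_i:\mathbb R\to[1/N,1]$ and intervals $J_i$ satisfy*
$$\mathbb E[\omega_i(t+z_1)]\ge\alpha\,\mathbb P(t+z_1\in J_i)\qquad\text{for all }t\in\mathbb R.$$
*Then, for an absolute constant $C_1$,*
$$\alpha^m\,\mathbb P(u_i\in J_i\text{ for all }i)\le N^{C_1}\,\mathbb E\Big[\prod_i\omega_i(u_i)\Big].$$

*Proof.* The case $m=1$ follows from $\omega_1\ge1/N$, so let $m\ge2$. Since $\sum_iu_i=0$, for every $t$ the density of $(u_1,\dots,u_{m-1})$ can be written as $c(t)\prod_{i\le m}\varphi(u_i-t)$, with $u_m=-\sum_{i<m}u_i$.

Put $\bar\omega_i=\mathbb E[\omega_i(t+z_1)]$. For $i<m$, let $\zeta_i$ be independent variables with densities $\omega_i(u)\varphi(u-t)/\bar\omega_i$, and let $R=t+\sum_{i<m}\zeta_i$. Dropping the condition on $u_m$ gives
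$$\alpha^m\,\mathbb P(u_i\in J_i\text{ for all }i)\le2\,c(t)\,\varphi(0)\prod_{i<m}\bar\omega_i.$$
Using $\omega_m\ge1/N$ gives
$$\mathbb E\Big[\prod_i\omega_i(u_i)\Big]\ge\frac{c(t)}N\,\mathbb E[\varphi(R)]\prod_{i<m}\bar\omega_i.$$
It thus suffices to find $t$ for which $\mathbb E[e^{-R^2/2}]\ge N^{-O(1)}$.

The density of $\zeta_i$ is at most $N\varphi(u-t)$, so $\mathbb E[e^{(\zeta_i-t)^2/4}]\le\sqrt2N$. In particular $\mathbb E[R]-mt$ is bounded as a function of $t$. By continuity we can choose $t$ with $\mathbb E[R]=0$. Then $R=\sum_{i<m}\tilde\zeta_i$, where $\tilde\zeta_i=\zeta_i-\mathbb E[\zeta_i]$.

Jensen's inequality with an independent copy of $\zeta_i$ gives $\mathbb E[e^{\tilde\zeta_i^2/8}]\le2N^2$. Put $B=12\sqrt{\log N}$ and $\sigma^2=\operatorname{Var}R$. Each $\tilde\zeta_i$ has variance at most $8\log(2N^2)\le B^2$, so $\sigma\le B\sqrt N$. Since $|u|^3\le27e^{u^2/16}$,
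$$\mathbb E\big[|\tilde\zeta_i|^3\,\mathbf 1\{|\tilde\zeta_i|>B\}\big]\le54N^2e^{-B^2/16}\le1/N.$$
The total third absolute moment is therefore at most $B\sigma^2+1$.

If $\sigma\le5B$, Chebyshev's inequality gives $\mathbb P(|R|\le10B)\ge3/4$. If $\sigma>5B$, the Berry–Esseen inequality gives
$$\mathbb P(|R|\le5B)\ge\frac{10B}\sigma\varphi(1)-\frac{2(B\sigma^2+1)}{\sigma^3}\ge\frac{0.4B}\sigma\ge\frac{0.4}{\sqrt N}.$$
In both cases $\mathbb E[e^{-R^2/2}]\ge0.4N^{-1/2}e^{-50B^2}$, which is $N^{-O(1)}$. □

For $\beta_0>0$, let $\mathcal E(a,b,\beta_0)$ be the event that SSD is feasible, $\beta(\hat x)\ge\beta_0$, and no level in $(a,b)$ is active at $\hat x$. In Model L we also include the requirement $|S|\le N^2$. By Chebyshev's inequality, this requirement fails with probability at most $N^{-3}$.

**Theorem 8.** *Let $\psi:\mathbb R\to[-1,1]$ be constant on each of $(-\infty,a]$, $(a,b)$ and $[b,\infty)$. Suppose that $\mathbb E[\psi(v+\beta Z)]\ge0$ for all $v\in\mathbb R$ and $\beta\ge\beta_0$. Then in both models, for an absolute constant $C_0$,*
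$$\mathbb E\Big[\mathbf 1_{\mathcal E(a,b,\beta_0)}\prod_{i\in\mathcal N}\big(1-\psi(g_i(\hat x))\big)\Big]\le N^{C_0}.$$

For a fixed decision with exposure at least $\beta_0$, the product has expectation at most one by independence. The theorem says that optimization costs only a polynomial factor, whatever the dimension.

*Proof.* Let $\alpha_-,\alpha_0,\alpha_+$ be the values of $(1-1/N)(1-\psi)$ on the three intervals. Letting $v\to\pm\infty$ shows that $\psi\ge0$ on the two outer intervals. Hence $\alpha_\pm\in[0,1-1/N]$ and $\omega\ge1/N$. Also $0\le\alpha_0\le2$, and the hypothesis on $\psi$ gives
$$\mathbb E[\omega(v+\beta Z)]\ge\alpha_0\,\mathbb P(a<v+\beta Z<b)\qquad(v\in\mathbb R,\ \beta\ge\beta_0).\tag{5}$$

For disjoint $L$ and $U$, write $I=\mathcal N\setminus(L\cup U)$. Let $\mathcal E_{L,U}$ be the part of $\mathcal E(a,b,\beta_0)$ on which $L=\{i:g_i(\hat x)\le a\}$ and $U=\{i:g_i(\hat x)\ge b\}$. Since $(1-1/N)^{-N}\le4$, it suffices to bound
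$$\sum_{(L,U)}\alpha_-^{|L|}\alpha_+^{|U|}\alpha_0^{|I|}\,\mathbb P(\mathcal E_{L,U})\tag{6}$$
by a power of $N$. The terms with $I=\emptyset$ contribute at most one in total, so suppose $I\ne\emptyset$.

On $\mathcal E_{L,U}$, the feasible set of SSD coincides with $K_S(L,U)$ near $\hat x$. Indeed, the constraints with levels in $(a,b)$ are inactive, and the omitted terms of the other constraints vanish near $\hat x$. By Lemma 5, $\hat x=x_S(L,U)$. So on this event $(L,U)$ is admissible for $S$, the point $x_S(L,U)$ has exposure at least $\beta_0$, and its outcomes indexed by $I$ lie in $(a,b)$.

*Model N.* Condition on $S$ and $(\xi^i)_{i\notin I}$. This determines admissibility, the point $x=x_S(L,U)$, and the average of $(\xi^i)_{i\in I}$. The deviations of the $\xi^i$, $i\in I$, from that average are independent of the conditioning variables. Hence $(g_i(x))_{i\in I}$ is conditionally distributed as $(\mu_i+\beta(x)u_i)_{i\in I}$, with constants $\mu_i$ and with $u$ as in Lemma 7.

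If the pair is admissible and $\beta(x)\ge\beta_0$, then by (5) that lemma applies to $\omega_i(u)=\omega(\mu_i+\beta(x)u)$ and $J_i=\{u:a<\mu_i+\beta(x)u<b\}$. Taking expectations gives
$$\alpha_0^{|I|}\,\mathbb P(\mathcal E_{L,U})\le N^{C_1}\,\mathbb E[W_S(L,U)].$$
By Lemma 6, the sum (6) is at most $1+N^{C_1}$.

*Model L.* Fix $i_0\in I$. For $s\in\mathbb R$, let $\mathcal A_s$ be the event that $(L,U)$ is admissible for $s$, that $x=x_s(L,U)$ has $\beta(x)\ge\beta_0$, and that $g_i(x)\in(a,b)$ for all $i\in I\setminus\{i_0\}$. For fixed $s$ this event does not involve $\xi^{i_0}$. Given the other factors, $S$ has a density bounded by one. Therefore
$$\mathbb P(\mathcal E_{L,U})\le\int_{-N^2}^{N^2}\mathbb P(\mathcal A_s)\,ds.$$

Now fix $s$ and condition on $(\xi^i)_{i\notin I}$. The outcomes $g_i(x)$, $i\in I$, are then independent and distributed as $h_i(x)+\beta(x)Z$. Apply (5) for $i\ne i_0$, and use $\alpha_0\le2N\omega$ for $i_0$. This gives
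$$\alpha_0^{|I|}\,\mathbb P(\mathcal A_s)\le2N\,\mathbb E[W_s(L,U)].$$
Applying Lemma 6 for each $s$ and integrating, we find that (6) is at most $1+4N^3$. □

## 4 First-Order Dominance of the Second-Order Optimum

**Theorem 9.** *In Model L or N, let $Y$ be fixed in advance, with $G(y_1)>0$ and $G(y_D)<1$. Put $\rho=\|H-G\|_\infty$. With probability at least $1-1/N$, either SSD is infeasible or*
$$V(\hat x)\le\Big(2+\log\frac1{G(y_1)}\Big)\Big(\rho+(1-\beta(\hat x))^++C\sqrt{\frac{\log(ND)}N}\Big),$$
*where $C$ is an absolute constant.*

*Proof.* Write $F=F_{\hat x}$. Put $\varepsilon=4\sqrt{\log(2N^{C_0+2}D^2)/N}$ and $\tau=\varepsilon/8$. Since $V\le1$, we may assume $\varepsilon\le1$.

Fix $j<k$ and $\beta_0\in\{1/N,2/N,\dots,1\}$. Let $b=y_k$ and $\mathcal E=\mathcal E(y_j,b,\beta_0)$. For $a\in[y_j,b)$, define
$$T_a=-\frac1N\sum_i\chi_{a,b}(g_i(\hat x))-(1-\beta_0).$$
By Lemma 4, Theorem 8 applies to $\psi=\tau(\chi_{a,b}+1-\beta_0)$. Since $|\psi|\le2\tau\le1/2$, we have $1-\psi\ge e^{-\psi-4\tau^2}$. As $\mathcal E\subseteq\mathcal E(a,b,\beta_0)$, it follows that
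$$\mathbb E\big[\mathbf 1_{\mathcal E}\,e^{N\tau T_a}\big]\le N^{C_0}e^{4N\tau^2}.$$

Let $\bar T$ be the average of $T_a$ over $a\in[y_j,b)$ with weight proportional to $p(a)+p(b)$. By Jensen's inequality, $\bar T$ satisfies the same bound. Markov's inequality then gives
$$\mathbb P(\mathcal E\text{ and }\bar T>\varepsilon)\le N^{C_0}e^{-N\varepsilon^2/16}=\frac1{2N^2D^2}.$$
There are at most $ND^2$ triples $(j,k,\beta_0)$. So with probability at least $1-1/N$, none of these events occurs and, in Model L, $|S|\le N^2$. Assume this, and assume that SSD is feasible.

If $\beta(\hat x)<1/N$, the asserted bound exceeds one. Otherwise let $\beta_0$ be the largest grid value not exceeding $\beta(\hat x)$. Given $k\ge2$, let $y_j$ be the highest active level below $b=y_k$. Then $\mathcal E$ occurs, so $\bar T\le\varepsilon$.

Let $\bar p$ and $\Delta$ be the unweighted averages of $p$ and of $F-G$ over $[y_j,b]$. By the definition of $\chi_{a,b}$,
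$$\bar T=\frac{\bar p\,\big(F(b-)-G(b)\big)-p(b)\,\Delta}{\bar p+p(b)}-(1-\beta_0).$$
By (3), $\Delta\le\rho$. Rearranging, and using $G(b)\le H(b-)+\rho$, we obtain
$$F(b-)-H(b-)\le\Big(1+\frac{p(b)}{\bar p}\Big)(\rho+1-\beta_0+\varepsilon).\tag{7}$$

It remains to bound $p(b)/\bar p$. Put $\ell=\log(G(b)/G(y_j))$. Concavity of $\log G$ gives $p(b)\le G(b)\ell/(b-y_j)$, while $\bar p=G(b)(1-e^{-\ell})/(b-y_j)$. Hence
$$\frac{p(b)}{\bar p}\le\frac\ell{1-e^{-\ell}}\le1+\ell\le1+\log\frac1{G(y_1)}.$$
Finally, $1-\beta_0\le(1-\beta(\hat x))^++1/N$ and $F(y_1-)=0$. Taking the maximum of (7) over $k$ proves the theorem. □

In [15] the reference is evaluated on the same scenarios as the decision. To cover this case, let a *sampled reference* $\hat Y$ be a variable whose distribution function is the empirical distribution function $\hat G$ of $N$ independent draws from $G$. These draws may depend on $\xi^1,\dots,\xi^N$ in any way.

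**Corollary 10.** *In Model L or N, suppose that $\beta\ge1$ on $X$ and that the reference is sampled. With probability at least $1-3/N$, either SSD is infeasible or there is an $x\in X$ with*
$$f(x)\ge f_2^*\qquad\text{and}\qquad V(x)\le C'N^{-1/2}\log^{3/2}N,$$
*where $C'$ is an absolute constant. The point $x$ is obtained by solving one second-order problem.*

*Proof.* We may assume $N\ge5$. Put $t=\sqrt{\log(2N)/(2N)}<1/2$ and $D=\lceil1/t\rceil-1$. Define a fixed reference $Y$ by
$$y_1=G^{-1}(N^{-2}),\qquad y_k=G^{-1}((k-1)t)\quad(2\le k\le D),\qquad H(y_k)=\min\{1,(k+1)t\}.$$
Then $\|H-G\|_\infty\le2t$, and $H\ge\min\{1,G+t\}$ on $[y_1,\infty)$.

With probability at least $1-2/N$, we have $\|\hat G-G\|_\infty\le t$ and no draw lies below $y_1$. In that case $\hat G\le H\le\hat G+3t$. The second-order problem for $Y$ is then a relaxation of the one for $\hat Y$, so its best point $x$ has $f(x)\ge f_2^*$. The violation of $x$ against $\hat Y$ exceeds its violation against $Y$ by at most $3t$, and Theorem 9 bounds the latter. □

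## 5 The Integrality Gap

We now turn approximate dominance into exact dominance. Throughout this section, $Z$ is either standard normal or log-concave with bounded support. Let $Y^N$ be uniform on the levels
$$y_k=G^{-1}\Big(\frac k{N+1}\Big),\qquad k=1,\dots,N.$$
A subscript $(k)$ denotes the $k$th smallest entry of a vector. Between two variables with $N$ equally likely values, first-order dominance is the coordinatewise comparison of the sorted values.

The phrase *with high probability* means with probability at least $1-\delta_N$, where $\delta_N\to0$ depends only on $G$ and on the constants $s$, $\gamma$ and $\varepsilon$ in the statement. In particular, $\delta_N$ does not depend on $n$, $X$, $f$, $\theta$ or the $h_i$.

### 5.1 Exact feasibility

**Lemma 11.** *Let $z_1,\dots,z_N$ be independent draws from $G$. As $N\to\infty$, we have $\max_k(y_{k+1}-y_k)\to0$, and $\max_k|z_{(k)}-y_k|\to0$ in probability. Moreover, $y-\mathbb E[Z\mid Z\le y]\to0$ as $G(y)\downarrow0$.*

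*Proof.* If the support is bounded, $G^{-1}$ is uniformly continuous. The claims follow from this and the Glivenko–Cantelli theorem.

In the normal case, the same argument handles the ranks with $k/N$ bounded away from $0$ and $1$. For every $s>0$ we have $\Phi(y-s)/\Phi(y)\to0$ as $y\to-\infty$. Thus two points far in the left tail are within $s$ of each other if their values under $\Phi$ have bounded ratio.

The ratios $\Phi(y_{k+1})/\Phi(y_k)$ lie in $[1,2]$. The values $\Phi(z_{(k)})$ are jointly distributed as $\Gamma_k/\Gamma_{N+1}$, where the $\Gamma_k$ are partial sums of independent standard exponential variables. By the strong law of large numbers, $\max_k|\log(\Phi(z_{(k)})/\Phi(y_k))|$ is bounded in probability. This handles the low ranks, and the high ranks are symmetric. The last claim follows from $0\le y-\mathbb E[Z\mid Z\le y]\le1/|y|$ for $y<0$. □

**Theorem 12.** *Let $Z$ be normal or bounded, let the reference be $Y^N$, and fix $s>0$. With high probability, if SSD is feasible and $\beta(\hat x)\ge1$, then $g(\hat x)+s\succeq_{(1)}Y^N$.*

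*Proof.* Write $w_i=g_i(\hat x)$ and $F=F_{\hat x}$. Since $s$ is arbitrary, it suffices to show that $w_{(k)}\ge y_k-4s$ for all $k$. We take $N$ large enough that consecutive levels are within $s$ of each other. Here $\rho\le1/N$, so by Theorem 9 we may assume $V(\hat x)\le\varepsilon_N$ for a fixed sequence $\varepsilon_N\to0$.

Choose $t\in(0,1/4)$ such that $\mathbb E[Z\mid Z\le y]\ge y-s$ whenever $0<G(y)\le t$. In the bounded case, require also that $G^{-1}(1-2t)$ be within $s$ of the top of the support. In the normal case, require that $\Phi^{-1}(1-t)\ge6s$.

*Low ranks: $G(y_k)\le t$.* By (2), $\sum_{i\le k}(y_k-w_{(i)})\le\sum_{i\le k}(y_k-y_i)$. Hence
$$w_{(k)}\ge\frac1k\sum_{i\le k}y_i\ge\mathbb E[Z\mid Z\le y_k]\ge y_k-s.$$

*Middle ranks: $t<G(y_k)\le1-t$.* The bound on the violation gives $w_{(k)}\ge y_{k-\lceil N\varepsilon_N\rceil}$. For large $N$ this is at least $y_k-s$, by uniform continuity of $G^{-1}$ on $[t/2,1-t]$.

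*High ranks: $G(y_k)>1-t$.* In the bounded case, comparison with the largest middle rank gives $w_{(k)}\ge y_k-2s$. In the normal case, put $j_0=\lceil(N+1)/2\rceil$, so that $0\le y_{j_0}\le s$. We claim that with high probability
$$F(y_k-)<\Phi(y_k+3s)\qquad\text{whenever }k>j_0\text{ and }y_k\le\sqrt{2\log N}-3s.\tag{8}$$

To see that this suffices, let $l$ be a high rank. Then $6s\le y_l\le\sqrt{2\log N}$, so (8) applies to a level $y_k\in[y_l-4s,y_l-3s]$. It gives $F(y_k-)<\Phi(y_l)<l/N$, and hence $w_{(l)}\ge y_k\ge y_l-4s$.

It remains to prove (8). Given $k$, let $j$ be the largest index below $k$ such that $y_j$ is active or $j=j_0$. If $y_j$ is active, (3) gives $F(y_j)\le j/N\le\Phi(y_{j+1})$. If $j=j_0$, then $F(y_j)\le\Phi(y_j)+\rho+\varepsilon_N$. In both cases $F(y_j)\le\Phi(y_j+2s)$ for large $N$.

Put $a=y_j$, $b=y_k$, $a'=a+2s$ and $b'=b+2s$. A failure of (8) thus implies, for one of at most $N^2$ pairs $(j,k)$, the event
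$$\mathcal E(a,b,1)\cap\{F(a)\le\Phi(a')\}\cap\{F(b-)\ge\Phi(b'+s)\},\tag{9}$$
where $0<a'<b'\le\sqrt{2\log N}-s$. Fix such a pair, and define
$$\psi_0(w)=\frac{\mathbf 1\{w\le a\}-\Phi(a')}{\varphi(a')}-\frac{\mathbf 1\{w<b\}-\Phi(b')}{\varphi(b')},\qquad\kappa=\frac1{2\log N},\qquad\tau=\frac{\kappa\,\varphi(b')}{32}.$$
The function $\psi_0(w)$ is a positive multiple of $\chi_{a',b'}(w+2s)$, and $|\tau\psi_0|\le1/2$. By Lemma 4, Theorem 8 applies to $\tau\psi_0$ with $\beta_0=1$.

On the event (9), for large $N$,
$$d_1:=\frac{\Phi(a')-F(a)}{\varphi(a')}\ge0,\qquad d_2:=\frac{F(b-)-\Phi(b')}{\varphi(b')}\ge\int_0^{1/\log N}e^{-b'u-u^2/2}\,du\ge\kappa.$$
With $d=d_1+d_2$, the average of the $\psi_0(w_i)$ equals $-d$.

If some indicators have average $r$, their mean squared distance from a number $c\in[0,1]$ is $c(1-c)+(1-2c)(r-c)$, which is at most $1-c+|r-c|$. Also $1-\Phi\le2\varphi$ on $[0,\infty)$, and $\varphi(a')\ge\varphi(b')$. Therefore
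$$\frac\tau N\sum_i\psi_0(w_i)^2\le\frac{2\tau(4+d)}{\varphi(b')}=\frac{\kappa(4+d)}{16}\le\frac d2.$$
Using $1-u\ge e^{-u-u^2}$ for $|u|\le1/2$, we find that on the event (9)
$$\prod_i(1-\tau\psi_0(w_i))\ge e^{N\tau d/2}\ge\exp\big(N\varphi(b')\kappa^2/64\big).$$

Now $N\varphi(b')\ge\varphi(s)\exp(s\sqrt{2\log N})$, which grows faster than every power of $\log N$. By Theorem 8 and Markov's inequality, the probability of (9) decreases faster than every power of $1/N$. A union bound over the pairs proves (8). □

**Theorem 13.** *Let $Z$ be normal or bounded, and let $f_1^*$ and $f_2^*$ refer to a sampled reference $\hat Y$. Fix $\gamma\ge3s>0$, and let $\tilde x$ be the best point of the second-order problem with reference $Y^N+2s$. With high probability, the following holds. If some $x^\circ\in X$ satisfies $g(x^\circ)\succeq_{(2)}\hat Y+\gamma$, then $\tilde x$ exists. If also $\beta(\tilde x)\ge1$, then $g(\tilde x)\succeq_{(1)}\hat Y$ and*
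$$f_2^*-f_1^*\le f_2^*-f(\tilde x)\le\frac{3s}\gamma\big(f_2^*-f(x^\circ)\big).$$

*Proof.* By Lemma 11 we may assume $Y^N+s\succeq_{(1)}\hat Y\succeq_{(1)}Y^N-s$. Let $x^2$ be optimal for SSD with reference $\hat Y$. Then $g(x^2)\succeq_{(2)}Y^N-s$ and $g(x^\circ)\succeq_{(2)}Y^N+\gamma-s$.

By (2), the pairs $(x,c)$ with $g(x)\succeq_{(2)}Y^N+c$ form a convex set. So for $\lambda=3s/\gamma$, the point $(1-\lambda)x^2+\lambda x^\circ$ is feasible for the reference $Y^N+2s$. Thus $\tilde x$ exists, and $f(\tilde x)\ge(1-\lambda)f_2^*+\lambda f(x^\circ)$.

Theorem 12, applied to the outcomes $g_i-2s$, gives $g(\tilde x)\succeq_{(1)}Y^N+s\succeq_{(1)}\hat Y$. Hence $f_1^*\ge f(\tilde x)$. □

Since $s$ can be taken arbitrarily small, the integrality gap of cFSD vanishes relative to $f_2^*-f(x^\circ)$ whenever $\beta\ge1$ on $X$ and the margin $\gamma$ is fixed.

### 5.2 Portfolio optimization

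Let $R^1,\dots,R^N$ be independent normal return vectors in $\mathbb R^n$ with mean $r$ and covariance $\Sigma$. A portfolio $x\in X$ has outcomes $x^\top R^i$ and volatility $\sigma(x)=\sqrt{x^\top\Sigma x}$. The objective is its sample mean return. The reference $\hat Y$ consists of the returns, in the same scenarios, of a fixed benchmark portfolio $x^B$ with $\sigma(x^B)>0$. With $X$ the simplex and $x^B$ equally weighted, this is the test problem (27) of [15], with normal returns.

**Theorem 14.** *Fix $\gamma>0$ and $0<\varepsilon\le1$. Suppose that some fixed $x^\circ\in X$ satisfies*
$$\sigma(x^\circ)\le\sigma(x^B)\qquad\text{and}\qquad r^\top x^\circ\ge r^\top x^B+\gamma\,\sigma(x^B).$$
*With high probability, uniformly in $n$, $r$, $\Sigma$, $X$ and $x^B$, the following holds. If the best point of $X$, without any dominance constraint, has volatility at least $\sigma(x^B)$, then FSD is feasible and*
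$$f_2^*-f_1^*\le\varepsilon\,\big(f_2^*-f(x^B)\big).$$
*A feasible portfolio within this distance of $f_2^*$ is obtained from one second-order problem, whose reference depends only on $N$, $\gamma$, $\varepsilon$, $r^\top x^B$ and $\sigma(x^B)$.*

On the simplex, the volatility condition holds automatically if every asset is at least as volatile as the benchmark.

*Proof.* Subtract $r^\top x^B$ from all outcomes and divide by $\sigma(x^B)$. This gives Model N with $\theta(x)=\Sigma^{1/2}x/\sigma(x^B)$ and a sampled reference. The objective is affine in $x$ and depends on the sample only through $S$. Put $s=\gamma\varepsilon/6$. Since $Y^N$ has mean zero, $\beta Y^N\succeq_{(2)}Y^N$ for all $0\le\beta\le1$.

The outcomes of $x^\circ$ are at least $\gamma+\beta(x^\circ)z_i$, where the $z_i$ are independent standard normal variables and $\beta(x^\circ)\le1$. By Lemma 11, with high probability
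$$g(x^\circ)\succeq_{(2)}Y^N+\gamma-s\succeq_{(1)}\hat Y+\gamma/2.$$
Comparing means gives $f(x^\circ)\ge\gamma-s$ and $f(x^\circ)\ge f(x^B)$. Theorem 13 with margin $\gamma/2$ now proves all the claims, provided that $\beta(\tilde x)\ge1$.

To verify this condition, let $x^*$ be the best point of $K=\{x\in X:\beta(x)\le1\}$. It is a function of $S$, and $f(x^*)\ge f(x^\circ)$. Given $S$, its outcomes are distributed as $f(x^*)+\beta(x^*)(z_i-\bar z)$. By Lemma 11 and the law of large numbers, $z_{(k)}-\bar z\ge y_k-s$ for all $k$ with high probability. Hence, with high probability,
$$g(x^*)\succeq_{(2)}Y^N+\gamma-2s\succeq_{(1)}Y^N+2s,$$
so $x^*$ is feasible for the problem that defines $\tilde x$.

Suppose $\beta(\tilde x)<1$. Then $\tilde x\in K$, so each of $\tilde x$ and $x^*$ is at least as good as the other, and they are equal. Near this point $K$ coincides with $X$. By Lemma 5, $\tilde x$ is the best point of $X$, which contradicts the volatility condition. □

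The volatility condition cannot simply be dropped. Let the only assets be a benchmark with standard normal return and a riskless asset with return $\gamma$. With high probability, SSD selects the riskless asset. Any positive weight on it lowers the largest outcome, so FSD must select the benchmark. The relative gap is then one.

## 6 Necessity of Log-Concavity

**Theorem 15.** *Let $G$ be a continuous distribution function with finite mean that has no log-concave density. Let $\xi^1,\dots,\xi^N$ be independent draws from $G$, and let the reference be their empirical distribution. There are constants $\kappa,M>0$ and independent, identically distributed variables $T_i\in[-M,M]$, independent of the sample, with the following property. For the linear program given by*
$$X=[0,NM]^N,\qquad f(x)=-\frac1N\sum_ix_i,\qquad g_i(x)=\xi^i+T_i+x_i,$$
*with probability tending to one, SSD is feasible and every $x\in X$ with $V(x)\le\kappa$ has $f(x)\le f_2^*-\kappa$.*

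Conditionally on the $T_i$, these programs have the form (1) with $\beta\equiv1$. So the conclusion of Corollary 10 fails for $G$.

*Proof.* Let $Z$ have distribution function $G$. By Theorem 3, there are an independent variable $T$ and numbers $t_1<t_2$ such that $Q_{Z+T}-Q_Z$ is larger at $t_1$ than at $t_2$. After adding a constant to $T$, this difference is positive at $t_1$ and negative at $t_2$.

Let $F$ be the distribution function of $Z+T$. The points $\eta_1=Q_Z(t_1)$ and $\eta_2=Q_{Z+T}(t_2)$ satisfy
$$\eta_1<\eta_2,\qquad F(\eta_1)<G(\eta_1),\qquad F(\eta_2)>G(\eta_2).$$
These inequalities survive truncating $T$ to $[-M,M]$ for large $M$. Since $F-G$ is continuous, it is negative on an interval that lies to the left of an interval where it is positive. Consequently
$$c:=\sup_\eta\int_{-\infty}^\eta(F-G)<\int_{\mathbb R}(F-G)^+<\infty.$$
By monotone convergence, we can choose $\kappa>0$ with $\int(F-G-\kappa)^+>c+2\kappa$.

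Let the $T_i$ be independent copies of $T$. Put $u_i=\xi^i+T_i$, and let $\hat F$ be the empirical distribution function of the $u_i$. As the means are finite, $\hat F\to F$ and $\hat G\to G$ in $L^1(\mathbb R)$ almost surely. So $\hat c=\sup_\eta\int_{-\infty}^\eta(\hat F-\hat G)$ tends to $c$. Also $0\le\hat c\le M$.

Choose $v$ with $\frac1N\sum_i(v-u_i)^+=\hat c$, and set $x_i=(v-u_i)^+$. Then $x\in X$. Its mean shortfall below any $\eta\le v$ is zero. Its mean shortfall below any $\eta>v$ is $\int_{-\infty}^\eta\hat F-\hat c$, which is at most $\int_{-\infty}^\eta\hat G$. Thus $x$ is feasible for SSD, and $f_2^*\ge-\hat c$.

On the other hand, any $x\in X$ with $V(x)\le\kappa$ has $F_x\le\min\{\hat F,\hat G+\kappa\}$. Therefore
$$-f(x)=\int(\hat F-F_x)\ge\int(\hat F-\hat G-\kappa)^+.$$
With probability tending to one, the right side exceeds $\hat c+\kappa$. □

## 7 Concluding Remarks

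For a log-concave factor and exposure at least one, optimizing under the second-order constraint already enforces the first-order constraint up to sampling error. This holds however many decisions can be adapted to the sample. The results are asymptotic: we have not optimized the constants, we give no rate in Section 5, and we report no computations.

Three questions remain. First, Theorem 9 concerns a reference fixed in advance. For a sampled reference we bound the value of the relaxation and obtain solutions from a nearby fixed reference. We have not shown that the optimal solution of the unmodified relaxation is itself nearly feasible for FSD in that case.

Second, daily stock returns have heavier tails than any log-concave distribution, so our theorems do not apply directly to the data of [15]. Theorem 15 rules out a general exactness theorem for such factors. A sharp bound on the gap in terms of the departure from log-concavity would be useful.

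Finally, for exposure below one the relaxation can fail, as the example after Theorem 14 shows. We do not know whether another efficient method solves typical instances in that regime.
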